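# SCOUT: Near-Optimal Budget Allocation Without Training For Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indexes for approximate nearest neighbor (ANN) search trade effort for recall, along a different curve for every query. A system that knew these curves could divide a budget optimally across a workload. LEDGER and other adaptive methods estimate them from training queries and heuristic hardness features, with no bound on the error for an individual query.

This paper presents SCOUT (**S**ampled **C**urves **O**f **U**nrun **T**raversals), which computes the curve instead. We show that best-first search seeded by a random sparse layer is *local*: short backward walks determine the exact order in which it will reach given vertices. With layers of rate $1/M$ held in memory and $k\ge\widetilde\Omega(M/\varepsilon^2)$, SCOUT forecasts a query's whole recall@$k$ curve to accuracy $\varepsilon$ in $\widetilde O(M/\varepsilon^2)$ reads of the base graph. This holds for every directed graph, dataset and query. Under a hard budget of $b\ge k$ reads per query, the resulting allocation on a large batch trails the clairvoyant optimum by $\widetilde O\big(\sqrt{M/k}+(M/b)^{1/3}\big)$ recall per query. We prove that both terms are necessary, even for allocators that know the workload distribution.

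## 1 Introduction

Graph indexes such as HNSW [2] and DiskANN [3] answer a query by a best-first walk, and a longer walk finds more of its $k$ true neighbors. Mittal, Li, Koudas and Das [1] ask how a workload should share a hard budget of search effort. If every query's cost-recall curve were known, a knapsack would give the answer. They call this clairvoyant allocation BRUTE-FORCE. Their system, LEDGER, estimates the curves from features read on a sparse upper layer of the index.

**Overview Of Learned Allocation:** adaptive methods predict a query's behavior from other queries that resemble it [1, 4, 5, 6, 7]. Whatever their features miss remains as a loss that more training does not remove. The regret bound of [1] contains such a term, the *resolution gap*, for which no bound is given. In the experiments of [1], the best allocator trails BRUTE-FORCE by about six points of recall. Zhang et al. [8] similarly find a clairvoyant stopping rule about three times cheaper than the best rule in their class.

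**The Case For Computing The Curve:** prediction by resemblance seems forced, because the time at which a walk finds a vector depends on everything the walk did earlier. Chávez [9] argues that the recall of a graph index can be learned only by running its search. The following example suggests another route.

> **Example 1 (Two Queries That Look Alike).** Two queries have the same sorted distances to the upper layer, and their walks look the same for $10k$ steps. For each, half of the true neighbors lie behind a single vertex. The first walk reaches that vertex in its next step, and the second after $1000k$ steps. Neither the distances nor the paused walks separate the queries. However, a random sample contains some of the hidden neighbors, and walking *backward* from them leads to that vertex.

This paper therefore asks: *how close to BRUTE-FORCE can an allocator come, on an arbitrary graph, with the help of a sparse layer?*

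**Our Approach:** the index keeps two random samples in memory. The *seeds*, of rate $\pi$, start the walk. The *scouts*, of rate $\rho$, measure it. Every vertex has a *stamp*, and the walk reads vertices in increasing order of stamp. A backward walk computes a stamp exactly, and stops as soon as it meets a seed. The scouts nearest to the query stand in for its true neighbors. The scouts with the smallest stamps act as a clock that converts stamps into numbers of steps. Our contributions are as follows.

**First**, we forecast the whole curve of any query, using a number of reads that is independent of $n$ and $k$ and logarithmic in the range of prices (Theorem 1).

**Second**, we serve streams with a regret bound that has no resolution gap and needs no audits (Theorem 2).

**Third**, we serve arbitrary batches and determine the worst-case gap to BRUTE-FORCE. Let
$$\Lambda=\frac1{\sqrt{\rho k}}+\frac1{(\pi b)^{1/3}},\tag{1}$$
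where $b$ is the budget per query. For sparse layers with $\pi\le\rho$, small $\Lambda$ and large batches, the gap per query is $O(\Lambda\log^{2/3}(1/\Lambda))$ (Theorem 3) and $\Omega(\Lambda)$ (Theorem 4).

**Scope:** the upper bounds are informative when the layers are expected to contain many true neighbors, so they concern large $k$. They also require that the whole seed layer seed the walk. Theorem 4 shows that a constant gap remains when there are too few sampled neighbors or too few seeds. We have not optimized constants, and we report no experiments.

## 2 Data Model And Problem Statement

Let $G$ be any directed graph on a collection of $n$ vectors, with any distance function. For a query $q$ we identify each vertex with its rank $1,\dots,n$ by distance to $q$, breaking ties by a fixed rule. Thus $u<v$ means that $u$ is nearer, and the true neighbors are $[k]=\{1,\dots,k\}$. Algorithms compare distances and never learn numerical ranks. We write $\mathrm{In}(v)$ for the set of in-neighbors of $v$.

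**Inputs:** the seed set $S$ contains any fixed entry points, and every other vertex independently with probability $\pi$. The scout set $C$ contains every vertex independently with probability $\rho$, independently of $S$. The graph and the workload do not depend on these draws.

**Definition 1 (Probe And Read).** The *probe* of $q$ gives its distances to $S\cup C$. A *read* of a vertex $v$ gives its in- and out-neighbors, together with the distances from $q$ to $v$ and to them. A read costs one unit, and its result may be reused.

This models layers in memory over a base graph on disk that also stores in-neighbor lists. The probe is the same for all methods and is not charged to the budget. A plain scan performs it in $O((\pi+\rho)n)$ expected distance computations, besides those to the entry points. Section 3.4 treats approximate probes and budgets in distance computations.

**Definition 2 (Walk And Price).** The *walk* starts with the pool $S$. Each step removes the smallest vertex from the pool, reads it, and adds those of its out-neighbors that have never been in the pool. Let $u_1,\dots,u_N$ be the vertices read before the pool empties. Let $\tau(v)$ be the step at which $v$ enters the pool, with $\tau(v)=0$ for seeds and $\tau(v)=\infty$ if it never enters. At *price* $t\in\{0,1,\dots\}$, the walk runs for at most $t$ steps and returns the $k$ nearest vertices that have entered the pool. Its recall is
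$$\mathrm{Rec}(q,t)=\tfrac1k\,\big|\{v\in[k]:\tau(v)\le t\}\big|.$$

This is the walk of [1] with no limit on the number of layer vectors that seed it. A beam width, like any stopping rule, selects a prefix of the walk [1, 10]. Our prices therefore include every list of beam widths.

An *allocator* sees the probes, makes any reads it likes, and runs each query's walk to a price $t_q$, which it may choose adaptively. It earns $\mathrm{ALG}=\sum_q\mathrm{Rec}(q,t_q)$. On every run, all its reads together must number at most $B$. The value of BRUTE-FORCE is
$$\mathrm{OPT}=\max\Big\{\sum_q\mathrm{Rec}(q,t_q):\ \sum_q t_q\le B\Big\},$$
and the *regret* is $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]$. Throughout, $b\ge k$ is an integer.

> **Problem 1 (Batch).** Given any $m$ queries and the budget $B=bm$, minimize the regret.

> **Problem 2 (Stream).** Given $T$ independent queries from an unknown distribution and the budget $B=bT$, minimize the regret, answering each query before the next arrives.

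## 3 The SCOUT Framework

**Overview:** Section 3.1 describes the order of the walk in terms of paths. Section 3.2 computes that order locally, and Section 3.3 turns it into a forecast. The first two steps are deterministic and hold for any set $S$.

### 3.1 Stamps: The Order Of The Walk

The *stamp* $\mathrm{st}(Q)$ of a sequence $Q$ of distinct vertices is the subsequence of entries that exceed all later entries. It is decreasing, and its first entry, the maximum of $Q$, is its *level*. Stamps are compared lexicographically, with a proper prefix counted as smaller. Define
$$K(u_t)=\mathrm{st}(u_1,\dots,u_t).$$
Put $K(v)=\infty$ if no seed has a path to $v$. For a set $U$, put $K(U)=\min_{v\in U}K(v)$, with $K(\emptyset)=\infty$.

> **Lemma 1 (Order).** The stamps $K(u_t)$ increase strictly with $t$. Moreover, $K(v)$ is the least stamp of a simple path from a seed to $v$.

*Proof.* Let $\kappa\oplus w$ be the stamp $\kappa$ with its entries below $w$ deleted and $w$ appended, so that $\mathrm{st}(Q,w)=\mathrm{st}(Q)\oplus w$. If $w$ occurs in neither $\kappa$ nor $\kappa'$, then
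$$\text{(i) }\ \kappa<\kappa\oplus w,\qquad\qquad\text{(ii) }\ \kappa\le\kappa'\ \Rightarrow\ \kappa\oplus w\le\kappa'\oplus w.$$
For (i), $w$ either extends $\kappa$ or takes the position of a smaller entry. For (ii), suppose $\kappa<\kappa'$, and let $y$ be the first entry of $\kappa'$ after their common prefix. If $w>y$, everything after that prefix is deleted from both, and the results are equal. If $w<y$, the prefix survives. It is followed by $y$ in $\kappa'\oplus w$ and by a smaller entry in $\kappa\oplus w$.

The first claim follows from (i). Next, suppose $w=u_j$ is in the pool after step $i<j$. Then $u_{i+1},\dots,u_{j-1}$ are all smaller than $w$, so
$$K(w)=K(u_i)\oplus w,\tag{2}$$
where $K(u_0)$ is empty. In particular, $K(w)=(w)$ for a seed. Link every other vertex to the vertex whose read added it to the pool. By (2) and induction, these links form a path from a seed to $w$ with stamp $K(w)$.

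It remains to show $\mathrm{st}(Q)\ge K(w)$ for every simple path $Q$ from a seed to $w$. We use induction on its length, the one-vertex case being settled. Write $Q=(Q',w)$, where $Q'$ ends at $u$. If $w$ is read before $u$, then $K(w)<K(u)\le\mathrm{st}(Q')<\mathrm{st}(Q)$. Otherwise $w$ is in the pool once $u$ has been read. Then (2) and (ii) give $K(w)=K(u)\oplus w\le\mathrm{st}(Q')\oplus w=\mathrm{st}(Q)$. ∎

Consequently, for every reachable vertex $v\notin S$,
$$\tau(v)=\big|\{u:K(u)\le K(\mathrm{In}(v))\}\big|.\tag{3}$$

The lemma also relates our walk to one started from fewer seeds. If such a walk reads only vertices of $[r]$, then each of them has a stamp of level at most $r$. Our walk reads all of them within $r$ steps.

### 3.2 Reading Stamps Backward

The *backward walk* from a set $U$ starts with the pool $U$. Its *pending* vertex is the smallest in its pool. A step removes this vertex and tests whether it is a seed. If so, the walk stops. Otherwise it reads the vertex and adds those of its in-neighbors that have never been in the pool. If the pool empties without a seed being met, then $K(U)=\infty$.

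> **Lemma 2 (Locality).** Suppose the backward walk from $U$ has removed a set $Z$ of non-seeds, all smaller than its pending vertex $r$. Call $r$ *fed* if some seed has a path to $r$ inside $[r]$.
>
> (a) Every path from a seed to $U$ has a vertex that is at least $r$.
>
> (b) If $r$ is fed, then $K(U)$ is the least stamp of a simple path that starts at $r$, continues in $Z$ and ends in $U$. It can be computed with no further reads.
>
> (c) If the walk goes on to remove a seed before any vertex larger than $r$, then $r$ is fed.

*Proof.* The pool has no vertex below $r$. Hence $Z$ contains every vertex below $r$ that is in $U$ or is an in-neighbor of a vertex of $Z$. Every path to $U$ inside $[r-1]$ therefore lies in $Z$. As $Z$ has no seed, (a) follows.

For (b), note that $r$ has a path to $U$ through $Z$, since it entered the pool. A simple path that feeds $r$ avoids $Z$, as otherwise it would yield a path contradicting (a). Prepending it to any path described in (b) gives a simple path from a seed with the same stamp. Conversely, a path attaining $K(U)$ in Lemma 1 has maximum exactly $r$. Its part after $r$ lies in $Z$, and deleting its part before $r$ leaves the stamp unchanged. This proves the formula.

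All edges into $Z$ have been read. By Lemma 1, the minimum is found by simulating the forward walk from $r$ on these edges within $Z\cup\{r\}$.

For (c), a vertex below $r$ that is removed after $r$ entered the pool after $r$ was removed. It entered as an in-neighbor of $r$ or of another such vertex. So it has a path to $r$ inside $[r]$, as does $r$ itself. ∎

> **Example 2 (Worked Stamps).** Take the seeds $2,9$ and the edges $2\to7$, $7\to3$, $7\to5$, $5\to1$, $9\to4$. The walk reads $2,7,3,5,1,9,4$. The backward walk from $\{1\}$ removes $1,5,7,2$ and gives $K(1)=(7,5,1)$. The one from $\{4\}$ removes $4,9$ and gives $K(4)=(9,4)$. Comparing the stamps shows that $1$ is read before $4$.

**Listing The Earliest Stamps:** the clock needs the scouts that the walk reads first. These need not be the nearest scouts, most of which may be reached late or never. We therefore interleave their backward walks.

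The procedure $\mathrm{LIST}(\mathcal U,j)$ takes an indexed family $\mathcal U$ of sets whose members have known distances. It starts a backward walk from each set and works in rounds:

1. Let $r$ be the smallest pending vertex of a live walk. Select all live walks whose pending vertex is $r$.
2. Advance them one after another, each until its pool has no vertex in $[r]$.
3. If one removes a seed, end the round at once. Retire *all* selected walks, and output their stamps by applying Lemma 2(b) to their states at the start of the round. Otherwise, retire the walks with empty pools.

The procedure ends when it has output at least $j$ stamps or no walk is live.

> **Lemma 3 (Listing).** $\mathrm{LIST}(\mathcal U,j)$ makes at most $j$ positive seed tests, and its stamps are correct. For every finite stamp $\kappa$, if fewer than $j$ of its outputs are at most $\kappa$, then every $K(U)\le\kappa$ with $U\in\mathcal U$ has been output.

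*Proof.* Between rounds, every live walk satisfies the hypothesis of Lemma 2, and $r$ increases from round to round. A positive test shows that $r$ is fed, by part (c). Being fed is a property of $r$ alone, so part (b) applies to every selected walk. Each positive test thus yields at least one output, which bounds their number by $j$.

By part (a), the stamp of any walk still live exceeds all outputs. If a live walk remains at the end, there are at least $j$ outputs. This gives the last claim. ∎

### 3.3 The Forecast

Fix an accuracy $\varepsilon\in(0,1)$, a failure probability $\delta\in(0,1)$, and a price range $[p,P]$ with an integer $p\ge k$. Set
$$L=2+\Big\lceil\log_2\frac Pp\Big\rceil,\qquad s=\Big\lceil\frac{112}{\varepsilon^2}\ln\frac{3L}\delta\Big\rceil,\qquad\Gamma=\frac{4sL}\pi,$$
and let $p_i=2^ip$ for $0\le i\le L-2$. Assume $\rho k\ge s$. Thin $C$ at random, once, into a sample $C_*$ of overall rate $s/k$ and samples $C_i$ of overall rates $s/p_i$.

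**Algorithm 1: SCOUT$(q)$.** Reads are cached. If more than $\Gamma$ are needed, abort and return $\widehat R_q\equiv0$.

1. For every $i$, run $\mathrm{LIST}(\{\{v\}:v\in C_i\},\,2s)$.
2. Let $Y$ be the $s$ nearest vertices of $C_*$, or all of $C_*$ if it has fewer.
3. For each $v\in Y$, set $\hat\tau(v)=0$ if $v$ is a seed. Otherwise read $v$ and compute $\kappa=K(\mathrm{In}(v))$ by $\mathrm{LIST}(\{\mathrm{In}(v)\},1)$. Let $n_i$ count the outputs for $C_i$ that are at most $\kappa$, and set
$$\hat\tau(v)=\min_{i:\ n_i<2s}\big\lfloor p_i\,(n_i/s+\varepsilon/4)\big\rfloor .$$
The value is $\infty$ if $\kappa=\infty$ or no $i$ qualifies.
4. Return the step function $\widehat R_q(t)=\frac1s|\{v\in Y:\hat\tau(v)\le t\}|$.

> **Theorem 1 (Forecast).** Let $\rho k\ge s$. For every graph and query, SCOUT makes at most $\Gamma$ reads. With probability at least $1-\delta$,
> $$\widehat R_q(t)\le\mathrm{Rec}(q,t)+\varepsilon\quad\text{for all prices }t,\tag{4}$$
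> $$\widehat R_q\big(t+\varepsilon\max\{t,p\}\big)\ge\mathrm{Rec}(q,t)-\varepsilon\quad\text{for all prices }t\le P.\tag{5}$$

*Proof.* We analyze the algorithm without its abort rule, and count exceeding $\Gamma$ reads as a failure.

*Reads.* Condition on the scout samples. The algorithm depends on $S$ only through its seed tests. The first test of a vertex that is not an entry point reveals a fresh coin, with heads probability $\pi$. Every vertex read has shown tails, and no vertex is read twice.

By Lemma 3 there are at most $2s(L-1)+s<2sL$ positive tests. If there are more than $\Gamma$ reads, then the first $\lceil\Gamma\rceil$ fresh coins show fewer than $2sL$ heads, against a mean of at least $4sL$. A binomial of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. This failure therefore has probability at most $e^{-sL/2}\le\delta/3$.

*Sampling.* Now condition on $S$ instead. The walk is then a fixed sequence, independent of the scouts. We use Freedman's inequality [11]: for independent centered variables bounded by one in absolute value, with total variance at most $V$, some partial sum reaches $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2x/3))$. With $V=3s$ and $x=\varepsilon s/4$, this is at most $2e^{-\varepsilon^2s/112}\le2\delta/(3L)$.

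Apply it to each $C_i$ along the walk, and to $C_*$ along the vertices of $[k]$ sorted by $\tau$. Write $N_i(t)=|C_i\cap\{u_1,\dots,u_t\}|$. With probability at least $1-2\delta/3$,
$$|N_i(t)-st/p_i|\le\varepsilon s/4\quad\text{for all }i\text{ and }t\le\min\{N,3p_i\},\tag{6}$$
$$\big|\,|\{v\in C_*\cap[k]:\tau(v)\le t\}|-s\,\mathrm{Rec}(q,t)\big|\le\varepsilon s/4\quad\text{for all }t,\tag{7}$$
and $|C_*\cap[k]|$ is within $\varepsilon s/4$ of $s$. Assume these events.

*The clock.* Let $v\in Y$ have $0<\tau=\tau(v)<\infty$. If $n_i<2s$, then $n_i=N_i(\tau)$ by Lemma 3 and (3). Also $\tau<3p_i$, since otherwise (6) would give $N_i(\tau)>2s$. So (6) applies at $\tau$ and gives $\tau\le p_i(n_i/s+\varepsilon/4)$. As $\tau$ is an integer, $\hat\tau(v)\ge\tau$.

If moreover $\tau\le P$, take the least $i$ with $p_i\ge\tau$. Then $p_i\le\max\{p,2\tau\}$ and $n_i\le N_i(\tau)<2s$. By (6),
$$\hat\tau(v)\le\tau+\varepsilon p_i/2\le\tau+\varepsilon\max\{\tau,p\}.$$
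When $\tau(v)$ is $0$ or $\infty$, the estimate is exact.

*The recall.* The sets $Y$ and $C_*\cap[k]$ are both initial segments of $C_*$, and they differ in at most $\varepsilon s/4$ vertices. By (7), $\frac1s|\{v\in Y:\tau(v)\le t\}|$ is within $\varepsilon/2$ of $\mathrm{Rec}(q,t)$ for every $t$. The two bounds on $\hat\tau$ now give (4) and (5). ∎

> **Corollary 1 (Recall Targets).** Suppose $q$ reaches recall $\theta+2\varepsilon$ at a price $t^*\le P$. On the event of Theorem 1, the least price $t$ with $\widehat R_q(t)\ge\theta+\varepsilon$ satisfies $\mathrm{Rec}(q,t)\ge\theta$ and $t\le t^*+\varepsilon\max\{t^*,p\}$.

The corollary follows directly from (4) and (5). This price is known before the walk begins.

### 3.4 Variations

**Distance Computations:** suppose the price counts the distinct vertices in the out-lists read, each scored when it first appears, in order of identifier within a list. Vertices are then scored in the order of the pairs $(K(\mathrm{In}(v)),\mathrm{id}(v))$. Let the probe also cover the in-neighbors of the scouts. Run step 1 on the sets $\mathrm{In}(v)$, and compare these pairs in step 3. The proof of Theorem 1 applies with the scored sequence in place of $u_1,u_2,\dots$. For maximum in-degree $\Delta$, the forecast costs at most $\Delta\Gamma$ distance computations.

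**Approximate Probes:** apart from seed tests, SCOUT and the walk only ask the probe for the next nearest member of a sample. Suppose an approximate index on the layers answers all of a query's requests correctly with probability $1-\omega$. Then Theorem 1 holds with failure probability $\delta+\omega$.

**All Queries At Once:** the forecast and the walk depend on $q$ only through its ranking of the vertices. In Euclidean $\mathbb R^d$, the bisecting hyperplanes allow $n^{O(d)}$ rankings. By a union bound, $s=O(\varepsilon^{-2}(d\log n+\log(L/\delta)))$ suffices for all queries simultaneously, including adaptively chosen ones.

### 3.5 From Forecasts To Allocations

> **Assumption 1 (Layer Rates).** We have $0<\varepsilon\le1/4$, and SCOUT runs with $p=b$, $P=b/\varepsilon$ and $\delta=\varepsilon$. The rates satisfy $\rho k\ge s$ and $\pi b\ge4sL/\varepsilon$.

For an absolute constant $c_0$, it suffices that $\rho k\ge c_0\varepsilon^{-2}\log(1/\varepsilon)$ and $\pi b\ge c_0\varepsilon^{-3}\log^2(1/\varepsilon)$. A forecast then costs at most $\varepsilon b$, which leaves $b'=(1-\varepsilon)b$ per query for the walks. For $m$ queries, let $\widehat{\mathrm{OPT}}$ be the maximum of $\sum_q\widehat R_q(t_q)$ over prices $t_q\le P$ of total at most $b'm$.

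> **Lemma 4 (Transfer).** Under Assumption 1, any choice of prices $t_q$, possibly dependent on the forecasts, satisfies
> $$\mathbb E\Big[\mathrm{OPT}-\sum_q\mathrm{Rec}(q,t_q)\Big]\le\mathbb E\Big[\widehat{\mathrm{OPT}}-\sum_q\widehat R_q(t_q)\Big]+7\varepsilon m+1.$$

*Proof.* Let $f$ count the queries for which (4) or (5) fails. Then $\mathbb Ef\le\varepsilon m$, however the failures are correlated. By (4),
$$\textstyle\sum_q\mathrm{Rec}(q,t_q)\ge\sum_q\widehat R_q(t_q)-\varepsilon m-f.$$

Now take the prices of BRUTE-FORCE and set the $\lceil3\varepsilon m\rceil$ largest to zero. This loses at most $3\varepsilon m+1$ recall. The other prices are at most $b/(3\varepsilon)$ each, and their total is at most $(1-3\varepsilon)B$. Raise each of them from $t$ to $\lfloor t+\varepsilon\max\{t,b\}\rfloor$. The new prices are at most $P$, and their total is at most $(1+\varepsilon)(1-3\varepsilon)B+\varepsilon B\le b'm$. Forecasts jump only at integers, so (5) gives
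$$\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-4\varepsilon m-1-f.$$
Combine the two inequalities and take expectations. ∎

## 4 ONLISCOUT: The Online Solution

**The Tariff Update:** we use the dual update of Balseiro, Lu and Mirrokni [12], as does [1]. Start with $\lambda_1=0$, and let $\eta=1/(b'P\sqrt T)$. While at least $P$ of the walk budget $b'T$ remains, forecast the next query $q_j$ and set
$$t_j\in\arg\max_{t\le P}\big\{\widehat R_{q_j}(t)-\lambda_jt\big\},\qquad\lambda_{j+1}=\mathrm{clip}_{[0,1/b']}\big(\lambda_j+\eta(t_j-b')\big).$$
Deduct $t_j$ from the walk budget. Once less than $P$ remains, all later queries get price zero. The total number of reads never exceeds $B$.

> **Theorem 2 (Stream).** Under Assumption 1, for every graph and query distribution, the regret of ONLISCOUT is at most $7\varepsilon T+3\sqrt T/\varepsilon$.

*Proof.* Condition on the seeds and the scout samples, which makes the forecasts independent and identically distributed. Let $V\le T$ be the conditional mean of $\widehat{\mathrm{OPT}}$. By weak duality, every $\lambda\ge0$ satisfies
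$$\mathbb E\max_{t\le P}\{\widehat R_q(t)-\lambda t\}+\lambda b'\ge V/T.$$
Let $\nu$ be the number of queries priced by the tariff. Both $\lambda_j$ and the event $j\le\nu$ are determined before $q_j$ arrives. Hence
$$\mathbb E\sum_{j\le\nu}\widehat R_{q_j}(t_j)\ge\mathbb E\Big[\frac{\nu V}T+\sum_{j\le\nu}\lambda_j(t_j-b')\Big].\tag{8}$$
For $\lambda\in[0,1/b']$, the update gives
$$(\lambda_{j+1}-\lambda)^2\le(\lambda_j-\lambda)^2+2\eta(\lambda_j-\lambda)(t_j-b')+\eta^2P^2.$$
Summing yields $\sum_{j\le\nu}(\lambda-\lambda_j)(t_j-b')\le P\sqrt T/b'$. If $\nu=T$, take $\lambda=0$. Otherwise $\sum_{j\le\nu}t_j>b'T-P$, and we take $\lambda=1/b'$. In both cases,
$$\sum_{j\le\nu}\lambda_j(t_j-b')\ge T-\nu-(\sqrt T+1)P/b'.$$
Since $V\le T$ and $P/b'\le4/(3\varepsilon)$, the right side of (8) is at least $V-8\sqrt T/(3\varepsilon)$. Remove the conditioning and apply Lemma 4, using $1\le\sqrt T/(4\varepsilon)$. ∎

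## 5 SCOUT For The Batch

### 5.1 The Budget Allocation

SCOUT forecasts every query and then solves the multiple-choice knapsack that defines $\widehat{\mathrm{OPT}}$. Each forecast has at most $s$ jumps, and its values are multiples of $1/s$. The usual dynamic program over total value is therefore exact. It takes $O(m^2s^2)$ operations and makes no reads.

> **Theorem 3 (Batch).** Under Assumption 1, for every graph and every batch, SCOUT keeps the budget and has regret at most $7\varepsilon m+1$. In particular, whenever $\Lambda\le1/2$, a regret of $O\big(m\Lambda\log^{2/3}(1/\Lambda)\big)+1$ is attainable.

*Proof.* Forecasts use at most $\varepsilon B$ reads and walks at most $(1-\varepsilon)B$. The regret bound is Lemma 4. For the last claim, take $\varepsilon=c_1\Lambda\log^{2/3}(1/\Lambda)$ with $c_1$ a large constant. If $\varepsilon>1/4$ the claim is trivial. Otherwise Assumption 1 holds, because $\rho k\ge\Lambda^{-2}$, $\pi b\ge\Lambda^{-3}$ and $\varepsilon\ge\Lambda$. ∎

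### 5.2 A Matching Lower Bound

The next theorem allows the allocator to know the distribution of instances. It may use any features of the probes and of its paused walks, and it may read anywhere in the graph.

> **Theorem 4 (Limit Of Allocation).** There are absolute constants $c,\rho_0,k_0>0$ with the following property. Let $0\le\pi\le\rho\le\rho_0$ and $k_0\le k\le b$. For all sufficiently large $m$, there is a distribution over metric instances with $m$ queries on which every allocator has regret at least $c\,m\min\{1,\Lambda\}$.

Each query will have a hidden sign that makes its walk slightly more or less worth finishing. The sign changes either the number of unreachable true neighbors or the length of the walk.

*Proof.* Let $a>0$ be a small absolute constant. The constants in $O$, $\Omega$ and $\Theta$ below do not depend on $a$. Put $A=a^{-12}$, $\rho_0=1/A$, $k_0=A^2$, and
$$\bar\rho=\max\{\rho,1/k\},\qquad\bar\pi=\max\{\pi,A/b\},\qquad\varepsilon=a\max\big\{(\bar\rho k)^{-1/2},(\bar\pi b)^{-1/3}\big\}.$$
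Then $\bar\rho,\bar\pi\le1/A$ and $\varepsilon\ge\frac12a^5\min\{1,\Lambda\}$. Also,
$$k^{-1/2}\le a\varepsilon,\qquad(\bar\pi b)^{-1/2}\le a\varepsilon.\tag{9}$$
Set $(\varepsilon_1,\varepsilon_2)=(\varepsilon,0)$ if the first term attains the maximum that defines $\varepsilon$, and $(\varepsilon_1,\varepsilon_2)=(0,\varepsilon)$ otherwise.

*The instance.* Each query has its own independent gadget, with a uniform sign $\sigma=\pm1$ and three parts.

- A set $F$ of $k$ vertices lies at distance 2 from the query. An entry point at distance 5, the *gate*, has an edge to each of them.
- A set $H$ of $k$ vertices is drawn uniformly from a reservoir of $n_0$ isolated vertices. Each is independently at distance 3 with probability $(1+\sigma\varepsilon_1)/2$, and at distance 1 otherwise.
- There are $\lceil16\bar\pi b\rceil$ directed *chains* of $\ell=\lceil1/\bar\pi\rceil$ vertices, all at distance 4. Each chain begins with an entry point. Each chain edge is deleted independently with probability $\bar\pi(1+\sigma\varepsilon_2)/2$.

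All other vertices, including those of other gadgets, are at distance 6 from the query. To obtain a metric, replace each distance $d$ by $1+d/6$ and put all remaining pairs at distance 2.

*The curve.* The walk reads the seeds in $H\cup F$, then all reachable chain vertices, and then the gate, say at step $D$. Its recall equals some value $R_0$ before step $D$, and $R_0+g$ from then on. The number of true neighbors in $F$ equals the number of vertices of $H$ at distance 3. So, given $\sigma$,
$$kg\sim\mathrm{Bin}\big(k,\ (1-\pi)(1+\sigma\varepsilon_1)/2\big).$$

Let $g_\pm$ and $D_\pm$ be the conditional means of $g$ and $D$. Each chain vertex is reachable with probability at least $(1-\bar\pi)^{\ell-1}\ge1/4$. Hence $D_\pm\ge4b$, and always $D=O(b)$.

Let $z\ge1-\bar\pi$ be the survival probability of an edge. The $i$-th vertex of a chain is reachable with probability $\mathbb E z^J$, where $J\le i-1$ is the number of positions back to the last seed. We have $J=i-1$ with probability at least $1/4$. So the derivative of $\mathbb Ez^J$ in $z$ lies between $(i-1)/16$ and $i-1$. The two values of $z$ differ by $\bar\pi\varepsilon_2$. Summing over the chain vertices gives $D_--D_+=\Theta(\varepsilon_2b)$.

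Put $\lambda=(g_++g_-)/(D_++D_-)=\Theta(1/b)$. Then $g_\pm-\lambda D_\pm=\pm\gamma$, where
$$\gamma=\tfrac12\big(g_+-g_-+\lambda(D_--D_+)\big)=\Theta(\varepsilon).$$
Given $\sigma$, the variance of $g$ is $O(1/k)$. The chains are then independent, so the variance of $D$ is $O(k+b/\bar\pi)$. By (9) and $k\le b$,
$$\mathbb E\,|g-\lambda D-\sigma\gamma|=O(a\gamma).\tag{10}$$

*The optimum.* As $m\to\infty$, finishing all walks of positive sign would cost at least $(2-o(1))B$. Finish them in turn until the budget runs out. By the law of large numbers, this gains $(1-o(1))Bg_+/D_+$ in expectation. Since $g_+/D_+=\lambda+\gamma/D_+$,
$$\mathbb E\,\mathrm{OPT}\ge m\,\mathbb ER_0+\lambda B+\Omega(\gamma m)-o(m).\tag{11}$$
The error term does not depend on $n_0$.

*The allocator.* For a gadget, let $x$ be the number of reads made in it, and let $I$ indicate that its query's walk reaches the gate. The values $x$ sum to at most $B$, so
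$$\mathbb E\,\mathrm{ALG}\le m\,\mathbb ER_0+\lambda B+\sum_{\text{gadgets}}\mathbb E[gI-\lambda x].\tag{12}$$
If $I=1$ then $x\ge D$. Using (10) and $\mathbb E\sigma=0$,
$$\mathbb E[gI-\lambda x]\le O(a\gamma)+\mathbb E\big[(-\sigma\gamma-\lambda x)(1-I)\big].$$
The last integrand is nonpositive when $x>\gamma/\lambda$. With $\mathcal E=\{I=0,\ x\le\gamma/\lambda\}$, we obtain
$$\mathbb E[gI-\lambda x]\le O(a\gamma)+\tfrac\gamma2\big(\Pr[\mathcal E\mid\sigma=-1]-\Pr[\mathcal E\mid\sigma=1]\big).\tag{13}$$

The event $\mathcal E$ is determined by the probes, the other gadgets, the allocator's coins, and the answers to its first $\lfloor\gamma/\lambda\rfloor=O(\varepsilon b)$ reads in this gadget. We bound the total variation distance between the laws of these data under the two signs. We use the chain rule for relative entropy and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

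If $\varepsilon_1=\varepsilon$, the sign affects only the distances in $H$. The probe shows at most $2\bar\rho k$ of them in expectation, and each contributes relative entropy $O(\varepsilon^2)$. The total is $O(a^2)$. The rest of $H$ is uniformly placed among the unsampled reservoir vertices. For $n_0$ large enough, the $O(\varepsilon b)$ reads meet it with probability at most $a$.

If $\varepsilon_2=\varepsilon$, the sign affects only the chain edges, which the probes do not show. A read reveals at most two of them, and each contributes relative entropy $O(\bar\pi\varepsilon^2)$. The total is $O(\bar\pi b\varepsilon^3)=O(a^3)$.

In both cases the total variation distance is $O(a)$, so the right side of (13) is $O(a\gamma)$. Subtract (12) from (11). For $a$ small and $m$ large, the regret is $\Omega(\gamma m)=\Omega(\varepsilon m)$. ∎

The two terms of $\Lambda$ identify two separate obstacles. If $\rho k=O(1)$, the gap is constant at every budget $b\ge k$. If $\pi=0$, each gadget has a constant number of entry points, and the gap is constant even when a fixed fraction $\rho_0$ of the collection is probed.

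## 6 Related Work And Conclusion

**Adaptive Effort And Budgets:** the budgeted problem, the BRUTE-FORCE benchmark and the idea of reading hardness on a sparse layer come from [1]. LAET [4] and DARTH [5] learn when to stop, and QASP [6] learns entire recall curves. Agrawal and Shiragur [7] train a predictor on optimal knapsack allocations. Zhang et al. [8] certify near-optimality within a class of stopping rules. Our guarantees are against the clairvoyant allocation and use no training. The dual argument in Theorem 2 is that of [12].

**Recall Guarantees And Query Hardness:** the guarantees of [9, 13] are taken over a query distribution. SOLO [9] evaluates recall without searching, for an inverted file and given ground truth. PUFFINN [14] and PQR-Search [15] give per-query guarantees for hashing and for scans of codes. Distance-adaptive beam search [10] bounds distances on navigable graphs. Steiner-hardness [16] and escape hardness [17] explain difficulty through connectivity among the vertices nearest to the query, which is what the level of a stamp records. Both are computed offline from the true neighborhood. To our knowledge, Theorem 1 is the first per-query forecast of the curve with a guarantee on arbitrary graphs.

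**Local Algorithms:** the seeded walk is a directed, multi-source form of invasion percolation [18]. Stamps adapt the lexicographic path distances that describe flooding in image segmentation [19]. Sampling followed by local or reverse exploration appears in [20, 21, 22], and random vertices cut searches short in [23]. Lemmas 2 and 3 give a local computation, in the spirit of [24], of the exact order of best-first search.

**Conclusion And Future Work:** a sparse random layer determines a query's cost-recall curve on any graph, provided it holds enough true neighbors and supplies enough seeds. The worst-case recall lost for lack of clairvoyance is then given by (1), up to a logarithmic factor. Open questions include (a) whether the seeds can also serve as scouts at the same rate, (b) guarantees for probes that miss a small fraction of the layer on every query, and (c) geometric conditions under which small $k$ escapes Theorem 4.
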